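# A Short Proof of Unified Convergence for a Minimax Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Zhou proved a unified subsequence convergence theorem for their minimax algorithm in Banach spaces. It assumes the Palais–Smale condition, a continuous selection, iterates that stay away from the support space and have values bounded below, and a weak stepsize condition. We prove this theorem at full strength from one telescoping sum, stopped at the first iterate with a small gradient. Under the same hypotheses, the resulting estimate shows that the whole sequence approaches the critical set. Under an additional Lipschitz condition it gives a relative convergence rate. No variational principle or deformation lemma is used. An example shows that the algorithm-independent companion theorem of Yao and Zhou can fail when the selection is merely continuous. Their modified stepsize rule in $W_0^{1,p}(\Omega)$ is treated, under their conditions, as an application.

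## 1 Introduction

Consider a $C^1$ functional $J$ on a real Banach space $B$. We write $\nabla J(u)\in B^*$ for its Fréchet derivative and $\langle\cdot,\cdot\rangle$ for the duality pairing. The zeros of $\nabla J$ are the critical points of $J$. Plain descent is not suited to computing those of saddle type. The local minimax method of Li and Zhou [4, 5], formulated in Hilbert spaces, therefore works on two levels. It first selects a maximizer $\mathcal P(v)$ of $J$ along a direction $v$ and a support space $L$, and then moves $v$ so as to lower $J(\mathcal P(v))$. Zhou [13] relaxed the maximization to an orthogonality condition. Yao and Zhou carried the method to Banach spaces in [11]. In [12, Theorem 3.1] they proved a convergence theorem that does not depend on how the search direction is computed. Our aim is a simpler proof of that theorem.

The theorem says that some subsequence of the iterates converges to a critical point, and that every cluster point of the directions gives a critical point. In [12] each assertion has its own proof by contradiction. The decrease of $J$ is summed three times, and the stepsize assumption (H) is applied twice, the second time along a subsequence. Results on the whole sequence come from a further argument, based on Ekeland's principle [1], a descent lemma and a trapping condition. The most economical later treatment we know is that of Grumiau and Troestler [2, Lemma 2.8 and Theorem 2.10], for a related algorithm in Hilbert spaces. They bound displacements by stepsizes and so save one summation, but they keep both contradiction arguments and both uses of the stepsize bound. For other stepsize rules in Hilbert spaces, see [6, 7].

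We replace these arguments by one estimate. Let $c$ be the limit of the values $J(\mathcal P(v_k))$ and put $\delta_k=(J(\mathcal P(v_k))-c)^{1/2}$. Starting from $v_k$, *the algorithm reaches a gradient of norm less than $\delta_k$ within a distance $O(\delta_k)$.* This takes one summation and one use of (H), for the full sequence only. Both assertions of the theorem follow at once.

The ingredients have earlier sources. The observation that a path of finite length conflicts with (H) is in [12], and we sum only the stepsizes, as in [2]. Stopping at the first small gradient is a classical device for passing from $\liminf$ to $\lim$ in trust-region theory, usually attributed to Thomas [9]; compare [8, Section 4.2]. The scale $\delta_k$ is the one at which [12] applies Ekeland's principle. Our contribution is to stop at this scale, so that a later iterate does the work of the Ekeland point and the separate arguments merge.

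Section 2 describes the algorithm. Section 3 proves the theorem and its consequences for the whole sequence. It ends with a counterexample to the algorithm-independent statement [12, Theorem 3.2], which explains why we state those consequences for iterates only. Section 4 treats the stepsize rule used in $W_0^{1,p}(\Omega)$. All references to statements of [12] are to the version of November 3, 2006.

## 2 The Min-$\perp$ Method

Let $B=L\oplus L'$, where $L$ and $L'$ are closed subspaces, and let $\mathbb P$ be the bounded projection onto $L'$ along $L$. The unit sphere $S_{L'}$ of $L'$ is a complete metric space. For $v\in S_{L'}$ put $[L,v]=L+\mathbb Rv$.

**DEFINITION 2.1** ([12, 13]). *An $L$-$\perp$ selection of $J$ on a subset of $S_{L'}$ assigns to each $v$ in that subset a point $\mathcal P(v)\in[L,v]$ such that $\nabla J(\mathcal P(v))$ vanishes on $[L,v]$.*

If each $\mathcal P(v)$ is a local maximizer of $J$ on $[L,v]$, then $\mathcal P$ is called a peak selection.

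### 2.1 The Algorithm

Fix an $L$-$\perp$ selection $\mathcal P$ on $S_{L'}$, constants $\lambda,\theta\in(0,1)$ and $M\ge1$, and a starting point $v_1\in S_{L'}$. With its tolerance set to zero, the algorithm of [12] repeats the following steps for $k=1,2,\dots$

**Step 1:** Compute $u_k=\mathcal P(v_k)=t_kv_k+y_k$, where $t_k\in\mathbb R$ and $y_k\in L$. Stop if $\nabla J(u_k)=0$.

**Step 2:** Choose a descent direction $w_k\in L'$ with $\|w_k\|\le M$, and put $v_k(s)=\dfrac{v_k+sw_k}{\|v_k+sw_k\|}$.

**Step 3:** Among the numbers $s=\lambda2^{-m}$ with $m\in\mathbb N$ and $2^m>\|w_k\|$, let $s_k$ be the largest that satisfies

$$J(u_k)-J(\mathcal P(v_k(s)))>\frac\theta4\,|t_k|\,s\,\|\nabla J(u_k)\|.\tag{2.1}$$

Set $v_{k+1}=v_k(s_k)$.

The denominator in Step 2 is nonzero for these $s$, since $s\|w_k\|<1$. The bound $M$ is the convention of [12, Remark 2.1(3)] and is also used in the proof given there. As in [12], the convergence results concern a run that produces an infinite sequence.

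## 3 Unified Convergence Results

Let $\{v_k\}$ and $\{u_k\}$ be generated by an infinite run. We need the stepsize assumption of [12] only in the following form.

**Assumption (H).** If the whole sequence $\{v_k\}$ converges to a point $v$ with $\nabla J(\mathcal P(v))\neq0$, then $\liminf_k s_k>0$.

**DEFINITION 3.1.** *$J$ satisfies the Palais–Smale (PS) condition if every sequence along which $J$ is bounded and $\nabla J\to0$ has a convergent subsequence.*

**THEOREM 3.1** (Yao–Zhou [12, Theorem 3.1]). *Suppose that $J\in C^1(B,\mathbb R)$ satisfies the PS condition and that*

1. *$\mathcal P$ is continuous on $S_{L'}$,*
2. *$d(u_k,L)\ge\alpha>0$ for all $k$,*
3. *$\inf_kJ(u_k)>-\infty$,*
4. *assumption (H) holds.*

*Then*

*(a) some subsequence of $\{u_k\}$ converges to a critical point of $J$;*

*(b) whenever a subsequence $\{v_{k_i}\}$ converges to $v_0$, the point $\mathcal P(v_0)$ is critical.*

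*Proof.* Put $\kappa=\alpha\theta/4$ and $g(v)=\|\nabla J(\mathcal P(v))\|$. The function $g$ is continuous. For every $j$,

$$J(u_j)-J(u_{j+1})\ge\kappa s_jg(v_j)>0,\qquad \|v_{j+1}-v_j\|\le2s_j\|w_j\|\le 2Ms_j.\tag{3.1}$$

The first estimate follows from (2.1), since $|t_j|\ge d(u_j,L)\ge\alpha$. For the second, the point $x=v_j+s_jw_j$ has distance $s_j\|w_j\|$ from $v_j$ and distance $\big|1-\|x\|\big|\le s_j\|w_j\|$ from $v_{j+1}=x/\|x\|$.

Thus $J(u_k)$ decreases strictly to a finite limit $c$, and $\delta_k=(J(u_k)-c)^{1/2}$ is positive and tends to $0$. Fix $k$. Let $n(k)$ be the first index $n\ge k$ with $g(v_n)<\delta_k$, or $\infty$ if there is none. Summing the first estimate in (3.1) over $k\le j<n(k)$ gives

$$\kappa\,\delta_k\sum_{k\le j<n(k)}s_j\ \le\ J(u_k)-c\ =\ \delta_k^2.\tag{3.2}$$

If $n(k)=\infty$, then $\sum_js_j<\infty$. Hence $s_j\to0$, and by (3.1) the sequence $\{v_j\}$ converges to some $v\in S_{L'}$, with $g(v)\ge\delta_k>0$. This is excluded by (H). So $n(k)$ is finite, and (3.1) and (3.2) give

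$$g(v_{n(k)})<\delta_k,\qquad\|v_{n(k)}-v_k\|\le\frac{2M}{\kappa}\,\delta_k.\tag{3.3}$$

Since $n(k)\to\infty$, the PS condition applied to $\{u_{n(k)}\}$ gives (a). If $v_{k_i}\to v_0$, then $v_{n(k_i)}\to v_0$ by (3.3), so $g(v_0)=\lim_i g(v_{n(k_i)})=0$. This is (b). ∎

Because (3.3) holds for every $k$, it also controls the whole sequence. With $c=\lim_kJ(u_k)$, let $K_c^p$ be the set of critical points of $J$ in $\mathcal P(S_{L'})$ at level $c$.

**COROLLARY 3.1.** *Under the hypotheses of Theorem 3.1,*

*(a) every subsequence of $\{u_k\}$ has a further subsequence converging to a point of $K_c^p$; in particular, $d(u_k,K_c^p)\to0$ and $\nabla J(u_k)\to0$;*

*(b) if, moreover, $\nabla J(\mathcal P(\cdot))$ is Lipschitz with constant $\ell$ on a set containing all $v_k$, then*

$$\|\nabla J(u_k)\|\le\Big(1+\frac{8M\ell}{\alpha\theta}\Big)\big(J(u_k)-c\big)^{1/2}\qquad\text{for all }k.$$

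*Proof.* (a) Let $k$ run through the given subsequence. By (3.3) and the PS condition, we may pass to a further subsequence along which $u_{n(k)}\to u$. Then $t_{n(k)}v_{n(k)}=\mathbb Pu_{n(k)}\to\mathbb Pu$. The numbers $t_{n(k)}$ are therefore bounded, and we may assume that they converge to some $t$ with $|t|\ge\alpha$. Hence $v_{n(k)}\to v:=\mathbb Pu/t$, and $v_k\to v$ by (3.3). It follows that $u_k\to\mathcal P(v)$, which lies in $K_c^p$ by Theorem 3.1(b).

(b) Apply (3.3) to the inequality $g(v_k)\le g(v_{n(k)})+\ell\|v_{n(k)}-v_k\|$. ∎

**REMARK 3.1.**

(1) For the iterates, Corollary 3.1 supplies point-to-set convergence and a relative rate as in [12, Theorem 3.2 and Corollary 3.1]. It needs no trapping region, and $c$ need not be a local minimum value of $J(\mathcal P(\cdot))$. The passage from $u_{n(k)}$ to $v_{n(k)}$ in its proof is standard; compare [7, Lemma 2.6].

(2) In Theorem 3.1 and Corollary 3.1(a), the stepsize rule enters only through (H) and the bounds $J(u_j)-J(u_{j+1})\ge\kappa s_jg(v_j)$ and $\|v_{j+1}-v_j\|\le2Ms_j$. The proofs apply to any positive numbers $s_j$, $\kappa$ and $M$ with these properties. They also apply with $g^2$ in place of $g$.

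Theorem 3.2 of [12] makes a claim that involves no algorithm. Let $J\in C^1(B,\mathbb R)$ satisfy the PS condition, let $U\ne\emptyset$ be open in $S_{L'}$, and let $\mathcal P$ be a continuous $L$-$\perp$ selection on $\bar U$ with

$$\inf_{v\in U}d(\mathcal P(v),L)>0,\qquad\inf_{v\in\partial\bar U}J(\mathcal P(v))>\inf_{v\in U}J(\mathcal P(v))>-\infty.\tag{3.4}$$

That theorem asserts, among other things, that $\mathcal P(U)$ contains a critical point. In this generality the assertion is false.

**EXAMPLE 3.1.** Take a Banach space $L$, a function $F\in C^1(L,\mathbb R)$, and a continuous path $\gamma:[0,1]\to L$ of critical points of $F$, with $F(\gamma(0))=0$ and $F(\gamma(1))=2$. One can take $L=\mathbb R^2$, because Whitney [10] constructed a $C^1$ function on the plane that is not constant on an arc of its critical points. For an explicit choice, let $L$ be the Lebesgue space with exponent $3$ on $(0,2)$, and put

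$$F(y)=\int_0^2(3y^2-2y^3)\,dx,\qquad\gamma(\tau)=\mathbf 1_{(0,2\tau)}.$$

Here $\nabla F(y)=6y(1-y)$ vanishes along $\gamma$, and $F(\gamma(\tau))=2\tau$. This cubic is a folklore variant of Kupka's counterexample [3] to the Morse–Sard theorem in infinite dimensions.

Let $L'=\mathbb R^2$ with the Euclidean norm, give $B=L\times L'$ the norm $\|y\|+|z|$, and set

$$J(y,z)=F(y)+z_2-\tfrac12z_1^2.$$

Since $\partial J/\partial z_2=1$, we have $\|\nabla J\|\ge1$ everywhere. Thus $J$ has no critical point, and the PS condition holds vacuously.

Put $e_r=(1,r)/\sqrt{1+r^2}\in S_{L'}$ and $U=\{e_r:1<r<3\}$, and define

$$\mathcal P(e_r)=\big(\gamma(|r-2|),\,(r,r^2)\big)\in[L,e_r],\qquad1\le r\le3.$$

The derivative of $J$ at this point is $(0,(-r,1))$, which vanishes on $[L,e_r]$. So $\mathcal P$ is a continuous $L$-$\perp$ selection on $\bar U$, and $d(\mathcal P(e_r),L)\ge\sqrt2$. The continuous function

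$$J(\mathcal P(e_r))=F(\gamma(|r-2|))+\tfrac12r^2$$

takes the values $5/2$, $2$ and $13/2$ at $r=1$, $2$ and $3$. Hence (3.4) holds, although $J$ has no critical point. ∎

The step that fails is the descent lemma [12, Lemma 2.4], which cannot hold at a minimizer of $J(\mathcal P(\cdot))$ in $U$. For a merely continuous selection, a Taylor remainder $o(\|\mathcal P(v(s))-\mathcal P(v)\|)$ need not be $o(s)$. The example says nothing against locally Lipschitz selections or peak selections, since either property would force $F\circ\gamma$ to be constant. Nor does it affect Theorem 3.1, in which the infinite run and (H) are hypotheses.

## 4 An Application to the Stepsize Rule in $W_0^{1,p}(\Omega)$

For equations involving the $p$-Laplacian, [12, Section 3, Case 3] uses a different direction and stepsize rule. Let $\Omega\subset\mathbb R^N$ be bounded and open, let $1<p<\infty$ and $1/p+1/q=1$, and write $\|u\|_r=(\int_\Omega|Du|^r\,dx)^{1/r}$. Take $B=W_0^{1,p}(\Omega)$ with the norm $\|\cdot\|_p$. Suppose that at each step there is $d_k\in L'\cap W_0^{1,q}(\Omega)$ with

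$$\int_\Omega Dd_k\cdot D\phi\,dx=\langle\nabla J(u_k),\phi\rangle\qquad\text{for all }\phi\in B.\tag{4.1}$$

The modified algorithm takes $w_k=-\operatorname{sign}(t_k)\,d_k$, with no bound imposed in Step 2, and replaces (2.1) by

$$J(u_k)-J(\mathcal P(v_k(s)))\ge\tfrac14|t_k|\,s\,\|d_k\|_2^2.\tag{4.2}$$

The two cases below are those considered in [12].

**THEOREM 4.1.** *Let the hypotheses of Theorem 3.1 hold for an infinite run of the modified algorithm. Suppose that one of the following holds:*

*(i) $p\le2$, and there is $\theta>0$ with $\|d_k\|_2^2\ge\theta\|d_k\|_p\|d_k\|_q$ for all $k$;*

*(ii) $p>2$, and there is $M>0$ with $\|d_k\|_p\le M$ for all $k$.*

*Then the conclusions of Theorem 3.1 and Corollary 3.1(a) hold.*

*Proof.* By (4.1) and Hölder's inequality, $0<g(v_k)\le\|d_k\|_q$. We check the conditions in Remark 3.1(2).

(i) Put $\sigma_k=s_k\|d_k\|_p$. The displacement estimate in (3.1) and the rule (4.2) give

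$$\|v_{k+1}-v_k\|\le2\sigma_k,\qquad J(u_k)-J(u_{k+1})\ge\frac{\alpha\theta}4\,\sigma_k\,g(v_k).$$

It remains to verify (H) for $\sigma_k$. Suppose $v_k\to v$ with $g(v)>0$, and choose $\phi\in C_c^\infty(\Omega)$ with $\langle\nabla J(\mathcal P(v)),\phi\rangle\ne0$. By (4.1), $\|d_k\|_p\|\phi\|_q\ge|\langle\nabla J(u_k),\phi\rangle|$, so $\liminf_k\|d_k\|_p>0$. Together with (H) for $s_k$, this gives $\liminf_k\sigma_k>0$.

(ii) Since $q<2$ and $\Omega$ is bounded, $\|d_k\|_q\le C\|d_k\|_2$ with $C=|\Omega|^{1/q-1/2}$. Hence

$$\|v_{k+1}-v_k\|\le2Ms_k,\qquad J(u_k)-J(u_{k+1})\ge\frac{\alpha}{4C^2}\,s_k\,g(v_k)^2,$$

and Remark 3.1(2) applies with $g^2$ in place of $g$. ∎
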